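# The Information Cost of Online Classification with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman and Tewari showed that exact forecasts of future examples can make online classification as easy as transductive online learning. We determine how much a learner must be told about those examples. For every binary hypothesis class, we give an exact formula for the limiting minimax average regret when the learner receives $r$ bits per round about the unlabeled stream. The formula is a rate–distortion function, and it is the same in the realizable and agnostic settings. As a consequence, the number of bits per round needed for average regret $\varepsilon$ behaves in one of four ways: it is zero, it tends to $\log_2 k$ for an integer $k\ge2$, it is $\Theta(\log(1/\varepsilon))$, or it is infinite. For halfspaces in $\mathbb R^n$ with $n\ge 2$, it is $(n-1+o(1))\log_2(1/\varepsilon)$. Matching the transductive mistake bound costs far more. At VC dimension $d\ge2$ and horizon $T$, it takes $\tilde\Theta(T^d)$ bits in the worst case.

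## 1 Introduction

Online classification is a game of $T$ rounds between Nature and a learner. In round $t$, the learner sees an example $x_t\in\mathcal X$, guesses its binary label, and is then shown the true label $y_t$. Its *regret* is its number of mistakes minus that of the best hypothesis in a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. The class is *online learnable* if regret $o(T)$ can be guaranteed. A stream is *realizable* if some hypothesis labels it perfectly, while the *agnostic* setting allows all streams.

Online learnability is equivalent to finite Littlestone dimension (Littlestone, 1988; Ben-David et al., 2009), a condition that fails even for thresholds. If the learner is shown $x_1,\dots,x_T$ in advance, finite VC dimension is enough (Ben-David et al., 1997; Hanneke et al., 2023). This is the *offline*, or transductive, setting. Raman and Tewari (2024) connected the two settings through a *Predictor* that forecasts future examples. They proved that an offline learnable class becomes online learnable once the Predictor errs on only $o(T)$ rounds.

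Their Predictor must name examples exactly, which on a continuous domain conveys unlimited information. They note this difficulty and ask whether small $\ell_p$ error could replace exactness. On bounded Euclidean domains it cannot (Proposition 2).

Yet exactness can be much more than the learner needs. For thresholds, $x_t$ splits a gap between earlier examples. A single bit, saying which part contains more distinct future examples, lets the learner run the offline halving algorithm. We therefore ask, for an arbitrary class, *how much information about the future examples does online learning require?*

We allow the Predictor to send any message of $rT$ bits computed from the unlabeled stream, and we obtain the following results.

1. **The exact tradeoff.** For every $\mathcal H$ and $r$, the minimax mistakes and the minimax regret both equal $T\,D_{\mathcal H}(r)+o(T)$, where $D_{\mathcal H}$ is a distortion–rate function determined by the combinatorics of $\mathcal H$ (Theorem 4). In particular, an invariant $k_{\mathcal H}\in\mathbb N\cup\{\infty\}$ characterizes learnability: $r$ bits per round suffice if and only if $k_{\mathcal H}\le 2^r$.

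2. **Four regimes.** We classify the possible growth of the number of bits needed for average regret $\varepsilon$ (Theorem 6). We also find the leading constant for halfspaces (Theorem 7).

3. **Tolerance to errors.** For every VC class and every target average regret, it is enough to forecast one symbol per round from a finite alphabet that does not depend on $T$. Each wrong symbol adds at most one to the regret bound (Theorem 8).

4. **The cost of offline rates.** At VC dimension $d\geq 2$, guaranteeing $\Delta$ mistakes costs $T^d/\Delta^{d-1}$ bits in the worst case, up to a factor $O(\log T)$, for $\log T\lesssim\Delta\lesssim\sqrt T$. With $\log T$ bits per round, the worst-case mistake bound is $T^{1-\Theta(2^{-d})}$ for $d\ge4$ (Theorem 12).

The difficulty is that the Predictor never sees labels, so one message must serve all hypotheses at once. We study the joint labels of $m$ hypotheses and identify the sets of label patterns that Nature can keep unpredictable for arbitrarily long. We call these sets *persistent*. Our main step shows that all other uncertainty about the patterns can be removed with $O(\log T)$ bits. What remains is a lossy compression problem. Appendix A discusses related work and the origins of our tools.

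## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ are nonempty. We write $x_{1:t}=(x_1,\dots,x_t)$ and $x_{<t}=x_{1:t-1}$. Logarithms are in base 2. We denote Shannon entropy by $\operatorname{Ent}$, the binary entropy function by $\operatorname{ent}$, and mutual information by $I$.

### 2.1 Online Classification

Let $\operatorname{VC}(\mathcal H)$ and $\operatorname L(\mathcal H)$ be the VC and Littlestone dimensions. For $\mathbf h=(h_1,\dots,h_m)\in\mathcal H^m$, we call $\mathbf h(x)=(h_1(x),\dots,h_m(x))$ the *pattern* of $x$. The dual VC dimension $d^*$ is the largest $m$ such that $\mathbf h(\mathcal X)=\{0,1\}^m$ for some $\mathbf h\in\mathcal H^m$. We use the following published results.

**Lemma 1.**

(a) *(Littlestone and Warmuth, 1994; Cesa-Bianchi and Lugosi, 2006.)* Suppose the best of $n$ experts makes $M^\star$ mistakes. The Deterministic Weighted Majority Algorithm (DWMA) makes at most $3(M^\star+\log n)$ mistakes. The Randomized Exponential Weights Algorithm (REWA) makes at most $M^\star+\sqrt{T\log n}$ in expectation.

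(b) *(Sauer, 1972; Assouad, 1983.)* A subset of $\{0,1\}^n$ of VC dimension at most $d$ has at most $(n+1)^d$ elements. If $\operatorname{VC}(\mathcal H)\le d$, then $d^*<2^{d+1}$.

(c) *(Haussler, 1995.)* Let $0<\delta\le1$. A subset of $\{0,1\}^T$ with VC dimension at most $d$ and pairwise Hamming distances above $\delta T$ has at most $e(d+1)(2e/\delta)^d$ elements.

(d) *(Chazelle and Welzl, 1989; in this form, Matoušek, 1999, Chapter 5.)* Let $\kappa>1$, and suppose $|\mathbf h(\mathcal X)|\le Cm^\kappa$ for all $m$ and all $\mathbf h\in\mathcal H^m$. Then any $T$ examples can be ordered so that every $h\in\mathcal H$ changes value $O_{C,\kappa}(T^{1-1/\kappa})$ times along the order.

For $d=\operatorname{VC}(\mathcal H)<\infty$, put $m(\delta)=\lceil e(d+1)(2e/\delta)^d\rceil$. Taking a maximal separated set in (c) shows that every $x_{1:T}$ has a *$\delta$-cover*. This is a tuple $\mathbf h\in\mathcal H^{m(\delta)}$ such that each $h\in\mathcal H$ differs from some $h_i$ on at most $\delta T$ rounds.

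### 2.2 Online Classification with $B$-bit Predictions

> **Protocol 1: Online learning with a $B$-bit Predictor**
>
> 1. Nature fixes a stream $(x_1,y_1),\dots,(x_T,y_T)$.
> 2. The Predictor maps $x_{1:T}$ to a message $W$ in a fixed set of size at most $2^B$, and gives $W$ to the learner.
> 3. For $t=1,\dots,T$, the learner sees $x_t$, predicts $\hat y_t$, and sees $y_t$.

The Predictor $\mathcal P$ and the learner $\mathcal A$ know $\mathcal H$ and $T$. All their randomness is a shared seed $U$, independent of the stream. The Predictors in our upper bounds are deterministic. The minimax regret is

$$\operatorname R(T,B,\mathcal H)=\inf_{\mathcal P,\mathcal A}\ \sup_{x_{1:T},\,y_{1:T}}\left(\mathbb E\sum_{t=1}^T\mathbb 1\{\hat y_t\ne y_t\}-\min_{h\in\mathcal H}\sum_{t=1}^T\mathbb 1\{h(x_t)\ne y_t\}\right).$$

Restricting the supremum to realizable streams defines the minimax mistakes $\operatorname M(T,B,\mathcal H)\le \operatorname R(T,B,\mathcal H)$.

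**Remark.** The message $W$ is the feature of the future that a machine-learned forecaster would be asked to produce. Our lower bounds hold even if it is produced perfectly. Theorem 8 treats imperfect forecasts.

The next observation explains why we measure predictions in bits rather than by distance.

**Proposition 2.** Let $\mathcal X$ be a totally bounded metric space, and let $\operatorname L(\mathcal H)=\infty$. For every $\gamma>0$ there is a point $z$ with the following property. For every $T$ and every learner that is given only the constant forecast $z$, some realizable stream within distance $\gamma$ of $z$ forces $T/2$ expected mistakes.

*Proof.* Cover $\mathcal X$ by finitely many balls of radius $\gamma$. If $\mathcal H$ had finite Littlestone dimension on each ball, a separate learner for each ball would give a finite mistake bound on $\mathcal X$. Hence some ball contains shattered Littlestone trees of every depth. Let $z$ be its center, and follow a uniformly random path in such a tree of depth $T$. ∎

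### 2.3 Persistence

**Definition 1 (Persistence).** Let $\emptyset\ne\Lambda\subseteq\{0,1\}^m$. A *$\Lambda$-tree* of depth $n$ assigns an example $\mathbf x(\lambda^1,\dots,\lambda^{t-1})$ to each sequence of fewer than $n$ patterns from $\Lambda$. A nonempty set $V\subseteq\mathcal H^m$ *shatters* the tree if, for every $(\lambda^1,\dots,\lambda^n)\in\Lambda^n$, some $\mathbf h\in V$ satisfies

$$\mathbf h\big(\mathbf x(\lambda^1,\dots,\lambda^{t-1})\big)=\lambda^t\qquad\text{for all }t\in[n].$$

Let $\operatorname L_\Lambda(V)\ge0$ be the supremum of the depths of the $\Lambda$-trees that $V$ shatters. The set $\Lambda$ is *persistent* if $\operatorname L_\Lambda(\mathcal H^m)=\infty$. Let $k_{\mathcal H}(m)$ be the largest size of a persistent subset of $\{0,1\}^m$, and let $k_{\mathcal H}=\sup_m k_{\mathcal H}(m)$.

For $m=1$ and $\Lambda=\{0,1\}$, the quantity $\operatorname L_\Lambda(\mathcal H)$ is the Littlestone dimension.

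**Lemma 3.**

(a) Every singleton $\{\mathbf h(x)\}$ is persistent, as is every nonempty subset of a persistent set.

(b) The image of a persistent set under $\lambda\mapsto(\lambda_{i_1},\dots,\lambda_{i_n})$ is persistent. Indices may repeat, so $k_{\mathcal H}(m)$ is nondecreasing.

(c) If $\operatorname{VC}(\mathcal H)<\infty$, then $k_{\mathcal H}(m)\le(m+1)^{d^*}$. Otherwise $\{0,1\}^m$ is persistent for every $m$.

(d) We have $k_{\mathcal H}=1$ if and only if $\operatorname L(\mathcal H)<\infty$.

*Proof.* For (a), repeat $x$ at every node, or delete branches from a shattered tree. For (b), keep the branches of one preimage of each image.

For (c), a path that lists every pattern of a persistent set $\Lambda$ shows that $\Lambda\subseteq\mathbf h(\mathcal X)$ for some $\mathbf h$. The set $\mathbf h(\mathcal X)$ has VC dimension at most $d^*$, so Lemma 1(b) applies. If the VC dimension is infinite, place the $t$-th point of a shattered set at every node of level $t$.

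For (d), a persistent set with two elements projects onto $\{0,1\}$ in some coordinate, and $\{0,1\}$ is persistent exactly when $\operatorname L(\mathcal H)=\infty$. ∎

**Definition 2 (Distortion and rate).** For a random vector $Y\in\{0,1\}^m$ and $r\ge0$, let

$$D_Y(r)=\min_{\hat Y:\ I(Y;\hat Y)\le r}\ \max_{i\in[m]}\ \Pr(\hat Y_i\ne Y_i).$$

The minimum is over channels from $Y$ to $\hat Y\in\{0,1\}^m$, and is attained by compactness. Define

$$D_{\mathcal H}(r)=\sup_Y D_Y(r),\qquad \rho_{\mathcal H}(\varepsilon)=\inf\{r\geq0: D_{\mathcal H}(r)\le\varepsilon\}.$$

Here $Y$ ranges over random vectors of every length whose support is persistent.

## 3 Exact Rates in the Realizable and Agnostic Settings

Our main result determines the value of $r$ bits per round for every class.

**Theorem 4 (Exact tradeoff).** For every $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and every $r\ge0$,

$$T\,D_{\mathcal H}(r)\ \le\ \operatorname M(T,rT,\mathcal H)\ \le\ \operatorname R(T,rT,\mathcal H)\ \le\ T\,D_{\mathcal H}(r)+o(T).$$

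The lower bound holds for every $T$. The $o(T)$ term may depend on $\mathcal H$ and $r$.

Thus $\rho_{\mathcal H}(\varepsilon)$ is the number of bits per round needed for limiting average regret $\varepsilon$. Allowing arbitrary labels does not increase it. The case $\varepsilon=0$ gives a scale of learnability conditions that runs from finite Littlestone dimension to finite VC dimension.

**Corollary 5 (Learnability).** The following hold in both the realizable and agnostic settings.

(a) With $r$ bits per round, $\mathcal H$ is online learnable if and only if $k_{\mathcal H}\le2^r$. For $r<1$, this means $\operatorname L(\mathcal H)<\infty$.

(b) With $r_T$ bits per round, where $r_T\to\infty$ at any speed, $\mathcal H$ is online learnable if and only if $\operatorname{VC}(\mathcal H)<\infty$.

The formula also rules out all intermediate growth rates for $\rho_{\mathcal H}$.

**Theorem 6 (Four regimes).** Every class satisfies exactly one of the following conditions.

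| Condition | $\rho_{\mathcal H}(\varepsilon)$ as $\varepsilon\to0$ |
|---|---|
| $\operatorname L(\mathcal H)<\infty$ | $0$ |
| $2\le k_{\mathcal H}<\infty$ | $\log k_{\mathcal H}-o(1)$ |
| $k_{\mathcal H}=\infty$ and $\operatorname{VC}(\mathcal H)<\infty$ | $\Theta(\log(1/\varepsilon))$ |
| $\operatorname{VC}(\mathcal H)=\infty$ | $\infty$ |

If $k_{\mathcal H}=2$, then $\rho_{\mathcal H}(\varepsilon)=1-\operatorname{ent}(\varepsilon)$ for all $\varepsilon\in[0,1/2]$. In the third regime, if $k_{\mathcal H}(m)=m^{\kappa+o(1)}$, then $\rho_{\mathcal H}(\varepsilon)=(\kappa+o(1))\log(1/\varepsilon)$.

Halfspaces exhibit both of the middle regimes.

**Theorem 7 (Halfspaces).** For $\mathcal H=\{x\mapsto\mathbb 1\{\langle w,x\rangle+b>0\}:w\in\mathbb R^n,\ b\in\mathbb R\}$,

$$k_{\mathcal H}(m)=2\sum_{i=0}^{n-1}\binom{m-1}{i}.$$

Hence $\rho_{\mathcal H}(\varepsilon)=1-\operatorname{ent}(\varepsilon)$ for $n=1$, and $\rho_{\mathcal H}(\varepsilon)=(n-1+o(1))\log(1/\varepsilon)$ for $n\ge2$.

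The leading term is the cost of specifying one direction in $\mathbb R^n$ to accuracy $\varepsilon$. On the hard streams, this is the direction from the current example to the point where later examples accumulate. Already in the plane, no constant number of bits per round gives sublinear regret.

Finite values of $k_{\mathcal H}$ above two also occur. Decision stumps $x\mapsto\mathbb 1\{x_j>a\}$ on $\mathbb R^n$ have $k_{\mathcal H}=2^n$. Indeed, $n$ simultaneous binary searches show that $\{0,1\}^n$ is persistent. Conversely, one bit per coordinate, combined with REWA, gives sublinear regret, so Corollary 5 bounds $k_{\mathcal H}$ by $2^n$.

Finally, predictions need not be correct or arrive in advance. Suppose that in round $t$ the learner receives a *hint* $a_t\in[k]$ along with $x_t$, and no other message.

**Theorem 8 (Imperfect hints).** Let $\operatorname{VC}(\mathcal H)<\infty$, $\delta\in(0,1)$ and $k=k_{\mathcal H}(m(\delta))$. For every $T\geq2$, there are a learner and a map $a^\star:\mathcal X^T\to[k]^T$ such that, for every labeled stream and every hint sequence $a_{1:T}$, the expected regret is at most

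$$\sum_{t=1}^T\mathbb 1\{a_t\ne a^\star_t(x_{1:T})\}+\delta T+O_{\mathcal H,\delta}\big(\sqrt{T\log T}\big).$$

If $k_{\mathcal H}<\infty$, then with $k=k_{\mathcal H}$ the last two terms can be replaced by $o(T)$. No smaller alphabet permits sublinear regret, even with correct hints.

By Lemma 3(c), the alphabet has size polynomial in $1/\delta$. The hints also need only bounded lookahead. Restart the learner every $w$ rounds, for a sufficiently large constant $w=w(\mathcal H,\delta)$. Each correct hint then depends only on its own window, and the regret is at most $2\delta T+w$ plus the number of wrong hints.

We now prove Theorem 4. Corollary 5 and Theorems 6–8 are proved in Appendices C–E.

### 3.1 Proof of the upper bound in Theorem 4

The Predictor will describe the patterns $\mathbf h(x_t)$ of a $\delta$-cover. We first show that, after a bounded number of corrections, the learner can confine each pattern to a persistent set using only the examples it has seen.

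Fix $m$. For $V\subseteq\mathcal H^m$, write $V_{x,\lambda}=\{\mathbf h\in V:\mathbf h(x)=\lambda\}$. For nonempty $V$, define

$$\Phi(V)=\sum_{\substack{\emptyset\ne\Lambda\subseteq\{0,1\}^m\\ \Lambda\text{ not persistent}}}\operatorname L_\Lambda(V),\qquad N=\Phi(\mathcal H^m)<\infty.$$

Every summand is a nonnegative integer that is monotone in $V$. Let

$$\operatorname{List}(V,x)=\{\lambda:\ V_{x,\lambda}\ne\emptyset\ \text{ and }\ \Phi(V_{x,\lambda})=\Phi(V)\},$$

with $\operatorname{List}(\emptyset,x)=\emptyset$. A *record* is a partial map $E$ from $[T]$ to $\{0,1\}^m$ that is defined on at most $N$ rounds. There are at most $(2^mT+1)^N$ records.

> **Algorithm 2: Lists from a record $E$**
>
> Initialize $V=\mathcal H^m$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$.
> 2. If $E(t)$ is defined, output $\Lambda_t=\{E(t)\}$ and set $V\leftarrow V_{x_t,E(t)}$.
> 3. Otherwise, output $\Lambda_t=\operatorname{List}(V,x_t)$.

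**Lemma 9 (Persistent lists).** For every $x_{1:T}$ and $\mathbf h\in\mathcal H^m$, there is a record for which every $\Lambda_t$ is persistent and contains $\mathbf h(x_t)$.

*Proof.* We claim that a nonempty set $\Lambda=\operatorname{List}(V,x)$ is persistent. If it is not, then $\operatorname L_\Lambda$ is a summand of $\Phi$, and $\ell=\operatorname L_\Lambda(V)$ is finite. For $\lambda\in\Lambda$, passing from $V$ to $V_{x,\lambda}$ increases no summand and preserves the sum. Hence $\operatorname L_\Lambda(V_{x,\lambda})=\ell$. Put $x$ at a root, and attach below branch $\lambda$ a tree of depth $\ell$ shattered by $V_{x,\lambda}$. Then $V$ shatters a $\Lambda$-tree of depth $\ell+1$, a contradiction.

Now build $E$ round by round, setting $E(t)=\mathbf h(x_t)$ exactly when $\mathbf h(x_t)\notin\operatorname{List}(V,x_t)$. The tuple $\mathbf h$ stays in $V$, so every such update lowers $\Phi(V)$ by at least one. There are therefore at most $N$ updates. Each output contains $\mathbf h(x_t)$, and it is persistent by the claim or by Lemma 3(a). ∎

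Algorithm 2 does not need the patterns of the uncorrected rounds. We may therefore transmit those patterns with errors, without disturbing later lists. The following version of the type covering lemma is proved in Appendix B.

**Lemma 10 (Codebooks).** Fix $r\ge0$ and a persistent set $\Lambda\subseteq\{0,1\}^m$. There are sets $C_{\Lambda,n}\subseteq(\{0,1\}^m)^n$ of size at most $2^{rn+o(n)}$ such that every $a\in\Lambda^n$ has a codeword $b\in C_{\Lambda,n}$ with

$$\sum_{t=1}^n\mathbb 1\{a_{t,i}\ne b_{t,i}\}\le nD_{\mathcal H}(r)+4^m\qquad\text{for all }i\in[m].$$

*Proof of the upper bound.* Suppose first that $\operatorname{VC}(\mathcal H)<\infty$. Fix $\delta\in(0,1)$ and $m=m(\delta)$. A *description* consists of:

- a record $E$;
- nonnegative integers $n_\Lambda$ summing to $T$, one for each persistent $\Lambda\subseteq\{0,1\}^m$;
- a codeword $b^\Lambda\in C_{\Lambda,n_\Lambda}$ for each such $\Lambda$.

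The numbers $m$ and $N$ do not depend on $T$, so there are at most $2^{rT+o(T)}$ descriptions.

A description can be decoded online. In round $t$, compute $\Lambda_t$ by Algorithm 2 and output the first unused symbol of $b^{\Lambda_t}$. If there is no such symbol, output the zero vector. The coordinates of this output are $m$ experts whose round-$t$ predictions depend only on $x_{1:t}$.

Given $x_{1:T}$, choose a $\delta$-cover $\mathbf h$ and its record from Lemma 9. For each $\Lambda$, the patterns $\mathbf h(x_t)$ on the rounds with $\Lambda_t=\Lambda$ form a word over $\Lambda$. Let $n_\Lambda$ be its length and $b^\Lambda$ its codeword from Lemma 10. Under this description, expert $i$ differs from $h_i$ on at most $TD_{\mathcal H}(r)+O_m(1)$ rounds. So every $h\in\mathcal H$ is within $TD_{\mathcal H}(r)+\delta T+O_m(1)$ disagreements of some expert.

Split all descriptions in advance into at most $\lfloor2^{rT}\rfloor$ groups, each of size $2^{o(T)}$. The Predictor names the group containing the description just chosen. The learner runs REWA on the $m2^{o(T)}$ experts of that group. For any labels, its expected regret is at most

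$$TD_{\mathcal H}(r)+\delta T+o(T).$$

Since $\delta$ was arbitrary, $\limsup_T\operatorname R(T,rT,\mathcal H)/T\le D_{\mathcal H}(r)$.

Now let $\operatorname{VC}(\mathcal H)=\infty$. By Lemma 3(c), a uniform $Y\in\{0,1\}^m$ has persistent support. If every coordinate of $\hat Y$ has error at most $\varepsilon<1/2$, then independence of the coordinates of $Y$ and Fano's inequality give

$$I(Y;\hat Y)\ge\sum_i I(Y_i;\hat Y_i)\ge m(1-\operatorname{ent}(\varepsilon)).$$

This exceeds $r$ for large $m$, so $D_{\mathcal H}(r)\ge1/2$. Guessing by fair coin flips has regret at most $T/2$. ∎

### 3.2 Lower bounds

The lower bounds in Theorems 4 and 12 run the learner on $m$ labelings of the same examples. All $m$ runs receive the same message.

**Lemma 11 (Information bound).** Let $Y_1,\dots,Y_T\in\{0,1\}^m$ be independent, and let each $x_t$ be a function of $Y_{<t}$. Fix a $B$-bit Predictor and a learner. Let $\hat Y_{t,i}$ be the round-$t$ prediction on the stream $(x_s,Y_{s,i})_{s\le T}$, with the same seed used for every $i$. Then

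$$\sum_{t=1}^T I(Y_t;\hat Y_t)\le B.$$

*Proof.* The vector $\hat Y_t$ is a function of $(U,W,Y_{<t})$, and $Y_t$ is independent of $(U,Y_{<t})$. Thus

$$I(Y_t;\hat Y_t)\le I(Y_t;U,W,Y_{<t})=I(Y_t;W\mid U,Y_{<t}).$$

By the chain rule, the right sides sum to $I(Y_{1:T};W\mid U)\le B$. ∎

*Proof of the lower bound in Theorem 4.* Let $Y$ have persistent support $\Lambda$, and take a shattered $\Lambda$-tree $\mathbf x$ of depth $T$. Draw independent copies $Y_1,\dots,Y_T$ of $Y$, and set $x_t=\mathbf x(Y_{<t})$. Each of the $m$ streams in Lemma 11 is then realizable.

Suppose an $rT$-bit Predictor and a learner guarantee at most $\Delta$ expected mistakes. Then $\sum_t\Pr(\hat Y_{t,i}\ne Y_{t,i})\le\Delta$ for every $i$. Average the $T$ channels $Y_t\to\hat Y_t$, which have the same input law. The averaged channel has error at most $\Delta/T$ in every coordinate. Mutual information is convex in the channel, so by Lemma 11 the averaged channel has mutual information at most $r$. Hence $\Delta\ge TD_Y(r)$. Take the supremum over $Y$. ∎

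## 4 The Cost of Offline Rates

An offline learner for a class of VC dimension $d$ can guarantee $d\log(T+1)$ mistakes by halving. Reaching this rate can take polynomially many bits in every round.

**Theorem 12.** Fix $d\ge2$, let $T\ge2$, and let $\Delta\in[T]$. Implied constants depend only on $d$.

(i) For every class of VC dimension at most $d$, a Predictor with $O(\Delta(T/\Delta)^d\log T)$ bits permits $O(\Delta+\log T)$ mistakes. It also permits regret $\Delta+O(\sqrt{T\log T})$.

(ii) For every such class, a Predictor with $T\log T$ bits permits $O(T^{1-2^{-d-1}}\log T)$ mistakes.

(iii) There is a single class $\mathcal G_d$ of VC dimension at most $d$ for which guaranteeing $\Delta$ expected mistakes requires $\Omega(\Delta(T/\Delta)^a)$ bits whenever $\Delta\le T^{1-\alpha}/8$. This holds for each of the pairs

$$(a,\alpha)=\Big(d,\ \frac12\Big),\qquad\Big(d-2,\ \frac2{d+2}\Big),\qquad\Big(1+\frac d4,\ 2^{3-d}\Big).$$

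The three pairs have the following consequences for the worst class of VC dimension at most $d$.

- The first pair matches (i) up to a factor $O(\log T)$ for $\log T\lesssim\Delta\le\sqrt T/8$. In particular, the offline mistake bound $O(\log T)$ costs $\tilde\Theta(T^d)$ bits.
- For $d\ge3$, the second pair shows that the offline regret $\tilde O(\sqrt T)$ costs $\tilde\Omega(T^{(d-1)/2})$ bits. By (i), $\tilde O(T^{(d+1)/2})$ bits suffice.
- For $d\ge4$, the third pair shows that $T^{o(1)}$ bits per round leave $\Omega(T^{1-2^{3-d}})$ mistakes. The exponential dependence on $d$ in (ii) is therefore necessary.

### 4.1 Proof of upper bounds (i) and (ii) in Theorem 12

For (i), let $V\subseteq\{0,1\}^T$ be the set of labelings of $x_{1:T}$ by the class. Let $J\geq0$ be the least integer with $2^J\Delta\ge T$. For $0\le j\le J$, let $C_j\subseteq V$ be a maximal set with pairwise distances above $2^j\Delta$. Every element of $V$ is within distance $2^j\Delta$ of $C_j$. We have $|C_J|=1$, and Lemma 1(c) gives $|C_j|=O((T/(2^j\Delta))^d)$ for $j<J$.

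The Predictor sends $C_J$ using $T$ bits. For $j=J-1,\dots,0$, it describes each element of $C_j$ by a nearest element of $C_{j+1}$ and the at most $2^{j+1}\Delta$ positions where the two differ. The total length is

$$T+O\Big(\sum_{j<J}\Big(\frac{T}{2^j\Delta}\Big)^d2^j\Delta\log T\Big)=O\big(\Delta(T/\Delta)^d\log T\big),$$

since $d\ge2$. The learner runs DWMA or REWA with the elements of $C_0$ as experts.

For (ii), apply Lemma 1(d) with $\kappa=2^{d+1}$, which Lemma 1(b) permits. The Predictor sends the resulting order of the $T$ rounds, using $\log T!\le T\log T$ bits. Every hypothesis changes value at most $c=O(T^{1-1/\kappa})$ times along this order. At most $2(T+1)^c$ labelings have this property, and the learner runs DWMA on them. ∎

### 4.2 Proof of lower bound (iii) in Theorem 12

We place many independent guessing games on overlapping sets of rounds, while keeping the VC dimension small.

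Let $\mathcal S=(S_1,\dots,S_m)$ be a family of subsets of $[T]$, called *blocks*. A *forbidden configuration* consists of rounds $t_1<\dots<t_{d+1}$ and distinct indices $i_A$, one for each $A\subseteq[d]$, such that

$$S_{i_A}\supseteq\{t_j:j\in A\}\cup\{t_{d+1}\}.$$

Call $\mathcal S$ *sparse* if it has no forbidden configuration. Deleting or shrinking blocks preserves sparsity.

A matrix $y\in\{0,1\}^{T\times m}$ is *supported on $\mathcal S$* if $y_{t,i}=0$ whenever $t\notin S_i$. The examples of $\mathcal G_d$ are the triples $(T,\mathcal S,y_{<t})$. Here $T$ is any horizon, $\mathcal S$ is sparse, $y$ is supported on $\mathcal S$, $t\in[T]$, and $y_{<t}$ denotes the first $t-1$ rows. For every such $T,\mathcal S,y$ and every $i\in[m]$, the class contains the hypothesis

$$h_{T,\mathcal S,y,i}(x)=\begin{cases}y_{t,i}&\text{if }x=(T,\mathcal S,y_{<t})\text{ for some }t\in[T],\\0&\text{otherwise.}\end{cases}$$

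**Lemma 13.** We have $\operatorname{VC}(\mathcal G_d)\le d$. If $[T]$ has a sparse family of $m$ blocks of size $4\Delta$, then guaranteeing $\Delta$ expected mistakes for $\mathcal G_d$ requires at least $3m\Delta/4$ bits.

*Proof.* Suppose that $d+1$ examples are shattered. Some hypothesis labels all of them 1, so they have the form $(T,\mathcal S,y^\circ_{<t_j})$ for one matrix $y^\circ$ and rounds $t_1<\dots<t_{d+1}$.

For each $A\subseteq[d]$, choose a hypothesis $h_{T,\mathcal S,y,i_A}$ that labels 1 exactly those examples indexed by $A\cup\{d+1\}$. The block $S_{i_A}$ contains the corresponding rounds. Since the hypothesis labels the last example 1, the matrices $y$ and $y^\circ$ agree before round $t_{d+1}$. Thus

$$A=\{j\le d:\ y^\circ_{t_j,i_A}=1\}.$$

So $i_A$ determines $A$, and the indices $i_A$ are distinct. This is a forbidden configuration, a contradiction.

For the second claim, let $Y_{t,i}$ be independent fair bits for $t\in S_i$, and zero otherwise. Put $x_t=(T,\mathcal S,Y_{<t})$. All $m$ streams of Lemma 11 are realizable. The error probabilities $e_{t,i}=\Pr(\hat Y_{t,i}\ne Y_{t,i})$ therefore average at most $1/4$ over the $4m\Delta$ pairs with $t\in S_i$. Lemma 11, independence of the coordinates, Fano's inequality and concavity give

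$$B\ge\sum_{t,i}I(Y_{t,i};\hat Y_{t,i})\ge\sum_i\sum_{t\in S_i}\big(1-\operatorname{ent}(e_{t,i})\big)\ge4m\Delta\big(1-\operatorname{ent}(1/4)\big)\ge\tfrac34m\Delta.\qquad∎$$

**Lemma 14.** For each pair $(a,\alpha)$ in Theorem 12 and each positive integer $\Delta\le T^{1-\alpha}/8$, there is a sparse family of $\Omega((T/\Delta)^a)$ blocks of size $4\Delta$.

*Proof.* For the first pair, let $s=4\Delta$. By Bertrand's postulate, there is a prime $q$ with $T/(2s)<q\le T/s$. Since $T\ge4s^2$, we have $q\ge s$. Fix $F\subseteq\mathbb F_q$ of size $s$, and identify $F\times\mathbb F_q$ with a subset of $[T]$. Take as blocks the graphs over $F$ of the $q^d\ge(T/(8\Delta))^d$ polynomials of degree less than $d$. Two of these blocks share at most $d-1$ rounds. In a forbidden configuration, the blocks for $A=[d]$ and $A=[d-1]$ would share $d$ rounds. So the family is sparse.

For the other pairs, put $p=8\Delta/T\le T^{-\alpha}$. Draw $m_0=\lfloor p^{-a}\rfloor$ blocks, placing each round in each block independently with probability $p$. Fix a collection $\mathcal F$ of subsets of $[d]$. A union bound over the rounds and over the distinct indices $(i_A)_{A\in\mathcal F}$ gives

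$$\Pr(\text{not sparse})\le\binom T{d+1}\prod_{A\in\mathcal F}m_0\,p^{|A|+1}\le\frac{T^{d+1}}6\,p^{\Sigma},\qquad \Sigma=\sum_{A\in\mathcal F}(|A|+1-a).$$

For the second pair, take $\mathcal F=\{A:|A|\ge d-2\}$. Then

$$\Sigma=3+2d+\binom d2\ge\frac{(d+1)(d+2)}2.$$

For the third pair, let $\mathcal F$ contain all subsets of $[d]$. Then $\Sigma=d\,2^{d-2}$. In both cases $\alpha\Sigma\ge d+1$, so the family is sparse with probability at least $5/6$.

The size of a block has mean $8\Delta$ and variance at most $8\Delta$. By Chebyshev's inequality, it is below $4\Delta$ with probability at most $1/2$. By Markov's inequality, more than three quarters of the blocks are that small with probability at most $2/3$. Hence some outcome is sparse and has at least $m_0/4\ge p^{-a}/8$ blocks of size at least $4\Delta$. Keep these blocks and shrink them to size $4\Delta$. ∎

Lemmas 13 and 14 together prove (iii).

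## 5 Discussion

We have determined, for every binary class, how limiting average regret depends on the amount of information available about the unlabeled stream. Three questions remain. First, our learners enumerate many experts, and the $o(T)$ term in Theorem 4 is not quantified. An efficient scheme for halfspaces at the optimal bit rate would be of particular interest. Second, the bounds in Theorem 12 do not match when $\Delta\gg\sqrt T$, so the exact exponent for the offline agnostic rate is open. Third, we have treated only binary labels, and it remains to develop the corresponding theory for multiclass classification and regression.

## A More Related Works

**Information about future examples.** The closest work is Raman and Tewari (2024), from which we take the separation between a Predictor of examples and a learner of labels. Raman et al. (2025) extend that framework to regression, including approximate forecasts for Lipschitz classes. Livni and Singla (2026) reveal a random subset of the stream, Hanneke and Shaeiri (2026) reveal its examples without their order, and Voitovych et al. (2026) supply a simulator. Each of these works fixes a form of side information and does not bound its length in bits. We bound the length and optimize over the form. Blanchard et al. (2026) instead restrict Nature, and characterize the distribution families under which all VC classes are learnable.

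**Advice and succinct predictions.** Counting bits about the future is the subject of advice complexity (Emek et al., 2011). Antoniadis et al. (2023) study unreliable one-bit predictions for paging. For a single fair label sequence, our lower bound $1-\operatorname{ent}(\varepsilon)$ is the string guessing bound of Böckenhauer et al. (2014). A classical advice oracle sees the whole input, including the labels, so one bit per round would solve classification for every class. The dependence on $\mathcal H$ in our results arises because the labels are withheld.

**Rate–distortion theory.** Lemma 10 is the classical type covering argument with several distortion constraints (Csiszár and Körner, 2011). Lemma 11 adapts the converse for source coding when the decoder sees past source symbols. Weissman and Merhav (2003) developed the connection between that problem and sequential prediction. The conditioning step in Lemma 15(b) is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Our contribution is to identify which sources a hypothesis class can sustain and to reduce arbitrary streams to them.

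**List learning.** Algorithm 2 builds on the list version of the Standard Optimal Algorithm due to Moran et al. (2023). Their algorithm controls the size of each list. We use one rank for each set $\Lambda$ to control which lists occur, as the exact formula requires. Enumerating correction rounds as experts goes back to Ben-David et al. (2009). For $\Lambda=\{0,1\}^m$, our trees are akin to those defining the op-ranks of Guingona and Hill (2015).

## B Proof of Lemma 10

For $n=0$, use the empty word. Let $n\ge1$ and $q=2^m$. The *type* of a word is its empirical distribution. Over an alphabet of size $s$, words of length $n$ have at most $(n+1)^s$ types. The number $\#(Q)$ of words of type $Q$ satisfies

$$(n+1)^{-s}\,2^{n\operatorname{Ent}(Q)}\le\#(Q)\le2^{n\operatorname{Ent}(Q)}$$

(Csiszár and Körner, 2011, Chapter 2).

Fix the type $P$ of a word in $\Lambda^n$. Its support is persistent. So there is a joint law of $(Y,\hat Y)$ with $Y\sim P$, mutual information at most $r$, and all coordinate errors at most $D_{\mathcal H}(r)$.

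Round each entry of this joint law up or down to a multiple of $1/n$, preserving the row sums $P(\lambda)$. This is possible because those sums are multiples of $1/n$. Call the result $J$, and let $Q$ be its second marginal. Under $J$, each coordinate error is at most $D_{\mathcal H}(r)+q^2/n$. Mutual information is uniformly continuous on the finite-dimensional simplex, so the mutual information $I(J)$ is at most $r+o(1)$, uniformly in $P$.

Draw $b$ uniformly among the words of type $Q$. By symmetry, for each fixed word $a$ of type $P$, the pair $(a,b)$ has joint type $J$ with probability

$$p=\frac{\#(J)}{\#(P)\,\#(Q)}\ge(n+1)^{-q^2}\,2^{-nI(J)}.$$

In that event, $b$ satisfies the required error bounds for $a$. Draw $\lceil(n\ln q+1)/p\rceil$ independent words $b$. A given $a$ is missed with probability at most $q^{-n}/e$, so some outcome serves all words of type $P$. The union of these codebooks over the at most $(n+1)^q$ types has size at most $2^{rn+o(n)}$. ∎

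## C Proof of Theorem 6 and Corollary 5

We drop the subscript $\mathcal H$ from $k_{\mathcal H}(m)$, $D_{\mathcal H}$ and $\rho_{\mathcal H}$.

**Lemma 15.** For every $m\ge1$:

(a) if $0\le\varepsilon\le1/(2m)$, then $\rho(\varepsilon)\ge(1-m\varepsilon)\log k(m)-\operatorname{ent}(m\varepsilon)$;

(b) $D(\log k(m))\le(\log k(m))/(2m)$.

*Proof.* For (a), let $Y$ be uniform on a largest persistent subset of $\{0,1\}^m$. If $D(r)\le\varepsilon$, some channel has $I(Y;\hat Y)\le r$ and $\Pr(\hat Y\ne Y)\le m\varepsilon$. Fano's inequality gives

$$r\ge\log k(m)-\operatorname{ent}(m\varepsilon)-m\varepsilon\log k(m).$$

For (b), put $r=\log k(m)$, and let $Y$ be a random vector of any length with persistent support. The channels with $I(Y;\hat Y)\le r$ form a compact convex set, and each coordinate error is linear in the channel. By the minimax theorem,

$$D_Y(r)=\max_\mu\ \min_{I(Y;\hat Y)\le r}\ \sum_i\mu_i\Pr(\hat Y_i\ne Y_i),$$

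where $\mu$ ranges over distributions on the coordinates.

Fix $\mu$, and draw $i_1,\dots,i_m$ independently from it. By Lemma 3(b), $\operatorname{Ent}(Y_{i_1},\dots,Y_{i_m})\le r$ for every outcome of the indices. Expand this entropy by the chain rule and average over the indices. It follows that, for some $0\le j<m$ and some fixed $i_1,\dots,i_j$, the vector $Z=(Y_{i_1},\dots,Y_{i_j})$ satisfies

$$\sum_i\mu_i\operatorname{Ent}(Y_i\mid Z)\le r/m.$$

Let $\hat Y_i$ be a most likely value of $Y_i$ given $Z$. Since $\min(p,1-p)\le\operatorname{ent}(p)/2$, the $\mu$-average error is at most $r/(2m)$. Also $I(Y;\hat Y)\le\operatorname{Ent}(Z)\le r$. ∎

*Proof of Theorem 6.* By Lemma 3(c) and (d), the four conditions are exclusive and exhaustive. In the fourth, Section 3.1 showed that $D(r)\ge1/2$ for all $r$.

Suppose $k_{\mathcal H}<\infty$. The channel $\hat Y=Y$ gives $D(\log k_{\mathcal H})=0$, so $\rho(\varepsilon)\le\log k_{\mathcal H}$ for all $\varepsilon\ge0$. Apply Lemma 15(a) with a fixed $m$ such that $k(m)=k_{\mathcal H}$. This gives $\rho(\varepsilon)\to\log k_{\mathcal H}$ and settles the first two regimes.

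If $k_{\mathcal H}=2$, a single fair bit has persistent support, so $\rho(\varepsilon)\ge1-\operatorname{ent}(\varepsilon)$. Conversely, a persistent support has at most two patterns. A single pattern needs no information. For two patterns, exchange them with probability $\varepsilon$. This channel has coordinate errors at most $\varepsilon$ and mutual information at most $1-\operatorname{ent}(\varepsilon)$.

In the third regime, there are persistent sets of every finite size. Any $m+1$ distinct binary vectors are distinguished by at most $m$ coordinates. To see this, repeatedly add a coordinate that separates a pair not yet distinguished, which increases the number of distinct projections. Lemma 3 therefore gives

$$m+1\le k(m)\le(m+1)^{d^*}.$$

Set

$$m_-=\left\lfloor\frac1{\varepsilon\log(1/\varepsilon)}\right\rfloor,\qquad m_+=\left\lceil\frac{\log^2(1/\varepsilon)}\varepsilon\right\rceil.$$

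For small $\varepsilon$, we have $(\log k(m_+))/(2m_+)\le\varepsilon$. Lemma 15 then yields

$$(1-o(1))\log k(m_-)-o(1)\le\rho(\varepsilon)\le\log k(m_+).$$

Both $\log m_-$ and $\log m_+$ equal $(1+o(1))\log(1/\varepsilon)$. This proves the order $\Theta(\log(1/\varepsilon))$ and the stated leading constant. ∎

*Proof of Corollary 5.* If $\log k_{\mathcal H}\le r$, the identity channel gives $D(r)=0$. If $D(r)=0$, then Lemma 15(a) with $\varepsilon=0$ gives $r\ge\log k(m)$ for every $m$. Part (a) now follows from Theorem 4 and Lemma 3(d).

For (b), suppose the VC dimension is finite. For every fixed $r$, Theorem 4 and monotonicity in the number of bits give

$$\limsup_T\operatorname R(T,r_TT,\mathcal H)/T\le D(r).$$

By Theorem 6, $D(r)\to0$ as $r\to\infty$. If the VC dimension is infinite, the lower bound in Theorem 4 gives $\operatorname M(T,r_TT,\mathcal H)\ge T/2$ for every $T$. ∎

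## D Proof of Theorem 7

An arrangement of $m$ hyperplanes through the origin of $\mathbb R^n$ has at most

$$c(m,n)=2\sum_{i=0}^{n-1}\binom{m-1}{i}$$

open cells, with equality when the normals are in general position (Schläfli's formula; see Cover, 1965).

**Upper bound.** Let $\Lambda=\{\lambda^1,\dots,\lambda^s\}\subseteq\{0,1\}^m$ be persistent, with $s\ge2$. Deleting coordinates that are constant on $\Lambda$ preserves its size and persistence, and $c(m,n)$ is nondecreasing in $m$. So assume that no coordinate is constant.

In a shattered $\Lambda$-tree of depth $s+1$, follow the branches $\lambda^1,\dots,\lambda^s$. Let $z_1,\dots,z_s$ be the examples passed, and let $z$ be the next example.

Fix a coordinate $i$. It takes both values on $\Lambda$, so there are two halfspaces that give each $z_j$ the label $\lambda^j_i$ and give $z$ opposite labels. Lower their offsets slightly, so that the labels are unchanged and neither affine function vanishes at any of these points. Some convex combination of the two functions vanishes at $z$ and keeps the strict signs at every $z_j$. Write it as $x\mapsto\langle w_i,x-z\rangle$, where necessarily $w_i\ne0$.

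The vectors $z_j-z$ now lie in $s$ distinct open cells of the arrangement with normals $w_1,\dots,w_m$. Hence $s\le c(m,n)$.

**Lower bound.** Take unit normals $w_1,\dots,w_m$ in general position, and let $\Lambda$ be the set of sign patterns of their $c(m,n)$ cells. Choose a unit vector $v_\lambda$ in each cell, and put

$$\gamma=\min_{i,\lambda}|\langle w_i,v_\lambda\rangle|\in(0,1],\qquad\beta=\gamma/3.$$

Define a $\Lambda$-tree of depth $T$ by

$$\mathbf x(\lambda^1,\dots,\lambda^{t-1})=-\sum_{j<t}\beta^jv_{\lambda^j}.$$

For a path $(\lambda^1,\dots,\lambda^T)$, let $z=-\sum_{j\le T}\beta^jv_{\lambda^j}$ and $h_i(x)=\mathbb 1\{\langle w_i,x-z\rangle>0\}$. The $t$-th example on the path satisfies

$$x_t-z=\beta^t(v_{\lambda^t}+u_t),\qquad\|u_t\|\le\frac{\beta}{1-\beta}\le\frac\gamma2.$$

Thus $\mathbf h(x_t)=\lambda^t$ for every $t$, and $\Lambda$ is persistent.

Finally, $c(m,1)=2$, and $c(m,n)=\Theta(m^{n-1})$ for fixed $n$. Theorem 6 gives the stated rates. ∎

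## E Proof of Theorem 8

Let $m=m(\delta)$. For each record $E$ and each $i\in[m]$, define an expert as follows. It runs Algorithm 2 with $E$, and in round $t$ it predicts coordinate $i$ of the $a_t$-th element of $\Lambda_t$ in lexicographic order. If there is no such element, it predicts 0. The learner runs REWA on these experts. There are at most $m(2^mT+1)^N$ of them, so its regret against them is $O_{\mathcal H,\delta}(\sqrt{T\log T})$.

Given $x_{1:T}$, choose a $\delta$-cover $\mathbf h$ and its record $E$ from Lemma 9. Define $a_t^\star(x_{1:T})$ to be the position of $\mathbf h(x_t)$ in $\Lambda_t$. This lies in $[k]$ because $\Lambda_t$ is persistent. The lists do not depend on the hints, so expert $(E,i)$ predicts $h_i(x_t)$ in every round whose hint is correct. Hence every $h\in\mathcal H$ differs from some expert on at most $\delta T$ rounds plus the number of rounds with a wrong hint. This proves the first bound.

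If $k_{\mathcal H}<\infty$, the alphabet $[k_{\mathcal H}]$ serves for every $\delta$. Letting $\delta\to0$ sufficiently slowly with $T$ makes the last two terms $o(T)$. Conversely, $k$-valued hints computed from $x_{1:T}$ form a Predictor with $T\log k$ bits. By Corollary 5(a), sublinear regret requires $k\ge k_{\mathcal H}$. ∎
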